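# Instance-Optimal top-$k$ Selection with the Sharp Constant at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the selection of the best $k$ of $I$ items from $N\ge I$ adaptively allocated noisy samples. Our benchmark is the best fully sequential policy that knows all the means but not which item has which. It is at least as good as the Bayes-optimal policy for every exchangeable prior. We give one algorithm, using no prior, that matches this benchmark with leading constant one. On every instance it takes at most $(1+\varepsilon)N$ samples in $O(\varepsilon^{-1}\log^2N)$ batches. Its expected number of wrongly selected items is at most $1+\varepsilon$ times the benchmark's, plus a polynomial in $\varepsilon^{-1}\log N$. We also prove a guarantee for expected opportunity cost. For regular i.i.d. priors and $k$ proportional to $I$, it gives a $1+\varepsilon$ approximation to the Bayes-optimal opportunity cost at all budgets from $I$ to $I^2/\mathrm{polylog}(I)$. The proofs show that optimal adaptive selection reduces to a stopping problem for one item, and that this problem can be learned with a vanishing share of the budget.

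## 1 Introduction

This paper asks how well a decision maker can spend a sampling budget when $k$ of $I$ items must be chosen and their qualities are observed with noise. The optimal Bayesian policy solves a dynamic program whose state space is exponential in $I$. Ideally, a tractable method would do nearly as well as that program at the budget actually available, without needing the correct prior. We show that this is possible when the optimal policy makes more than polylogarithmically many mistakes, as is typical in large screening tasks.

Earlier guarantees fall into three groups. The first fixes the pool and lets the budget grow. Russo (2020) and Qin and You (2026) study the decay rate of the posterior error probability. Goldberger and Rudi (2026), whose paper is our starting point, compare every item with a common threshold. They obtain a batched top-$k$ method whose posterior expected opportunity cost (EOC) decays at no less than half the optimal rate. For $k=1$, Komiyama et al. (2021) come asymptotically within a constant factor of the optimal Bayesian EOC.

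The second group gives finite-budget bounds. Zhou et al. (2014) determine the worst-case order of the budget needed for a small opportunity cost. Chen et al. (2017b) give instance-dependent bounds with logarithmic factors, although their lower bound does not apply to every instance. With fixed confidence, instance optimality is known up to doubly logarithmic factors for general $k$ (Chen et al. 2017a). For $k=1$ it is known up to a constant factor and a two-item adaptation term (Aronow et al. 2026). With a known prior, Lagrangian relaxation reduces selection to single-item problems. This gives constant-factor approximations to the selected value (Guha and Munagala 2007) and additive error of order $\sqrt I$ for a fixed number of rounds (Brown and Smith 2020).

The third group treats a large pool as a compound decision problem (Robbins 1951). Gu and Koenker (2023) study selection from this viewpoint. Hannan and Robbins (1955) and Han and Niles-Weed (2024) compare item-by-item rules with an oracle that knows the parameters up to permutation. In these papers the sampling design is given. Adusumilli et al. (2026) study empirical Bayes estimation from adaptively collected data. Here, the oracle also chooses the design.

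**Our approach.** We keep the idea of separating items by a common threshold, and optimize an entire stopping rule for one item. Three steps are needed.

1. We show that no adaptive policy does much better than applying one stopping rule independently to all items.
2. We learn such a rule from a small random pilot group, sampled very accurately near the selection boundary.
3. A pilot alone cannot locate the boundary precisely enough, so we alternate pilots with preliminary passes over the pool. An exchange argument shows that the final rule would have requested almost all of the samples used in those passes.

**Results and theoretical guarantees.** Suppose some policy with budget $N$, designed with knowledge of the unordered means, makes $m$ mistakes in expectation. Then our algorithm, with budget $(1+\varepsilon)N$, makes at most
$$(1+\varepsilon)m+\mathrm{poly}(\varepsilon^{-1}\log N)$$
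mistakes in expectation (Theorem 3). There is no condition on $k$ or on the gaps. Theorem 4 and Corollary 1 treat EOC. To our knowledge, these are the first instance-wise guarantees for fixed-budget top-$k$ selection with leading constant one. Some additive term is unavoidable: for $k=1$, knowledge of the gaps can improve the error exponent by a factor of order $\log I$ (Carpentier and Locatelli 2016; see also Goldberger 2026).

We set up the model in §2, build the relaxation and the algorithm in §3, state the guarantees in §4, and discuss their limits in §5. Proofs are in the appendices.

## 2 Model and objective

There are $I\ge2$ items with means $\boldsymbol\theta=(\theta_1,\dots,\theta_I)$, a selection size $1\le k<I$, and a budget $N\ge I$.

**Assumption 1 (Bounded exponential family).** Observations of item $i$ are i.i.d. from $P_{\theta_i}$ and independent across items. The family $\{P_x\}$ is a known regular natural exponential family parametrized by its mean. All means lie in a known compact interval $\mathcal J$ inside the open range of means. Units are chosen so that $\mathcal J$ has length at most one.

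**Remark 1.** Examples are the Gaussian family with known variance, the Bernoulli and Poisson families, and the gamma family with known shape.

Order the entries of $\boldsymbol\theta$, breaking ties in a fixed way. Let $S^*$ be the top $k$ items and $\theta_{[k]}$ the $k$th largest mean. A *policy with budget $N$* takes at most $N$ samples, adaptively and possibly at random, and returns a set $S$ of size $k$. Its opportunity cost is
$$\mathrm{OC}(S)=\sum_{i\in S^*}\theta_i-\sum_{i\in S}\theta_i=\sum_{i\in S\triangle S^*}|\theta_i-\theta_{[k]}|.$$
We always present the items to a policy $\psi$ in uniformly random order. Its expected opportunity cost and expected number of mistakes are
$$\mathrm{EOC}(\psi,\boldsymbol\theta)=\mathbb E[\mathrm{OC}(S)],\qquad \mathrm{ENM}(\psi,\boldsymbol\theta)=\mathbb E|S\setminus S^*|.$$
A competing policy may depend on $\boldsymbol\theta$, but it does not see the random order. Under an exchangeable prior, the Bayes risk of a policy is the prior average of these quantities. A guarantee against every competitor therefore also holds against the Bayes-optimal policy.

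Throughout, $C$ is a constant that depends only on the family and $\mathcal J$ and may change between occurrences. We fix a sufficiently large constant $C_1$ of the same kind. In the proofs, $C$ does not depend on $C_1$ except where noted.

## 3 Relaxation via single-item stopping rules

The following formulation covers both objectives. A *scored problem* has parameters $h,\gamma\in(0,1]$ and a known nondecreasing function $u:\mathcal J\to[0,1-\gamma]$ with Lipschitz constant at most $3/h$. Its means lie in a known closed interval $\mathcal J'\subseteq\mathcal J$ of length at most $h$, and $I\le Nh^2$. Item $i$ has *label* $y_i=\mathbf 1\{i\in S^*\}$ and *score* $v_i=u(\theta_i)+\gamma y_i\in[0,1]$. The loss of a $k$-set is
$$\Lambda(S)=\sum_{i\in S^*}v_i-\sum_{i\in S}v_i .$$
With $h=\gamma=1$ and $u=0$, this is the number of mistakes.

Given $\varepsilon\in(0,1)$, set
$$K=\Big\lceil\frac{C_1\log N}{\varepsilon\gamma}\Big\rceil,\qquad \xi=K^{-3},\qquad \eta=K^{-8},\qquad \rho=K^{-30},$$
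$$r_0=K^{27}/\sqrt N,\qquad t_r=\lceil K^8/r^2\rceil,\qquad \bar t=t_{r_0}.$$
If $I<K^{61}$, every $k$-set has loss below $K^{61}$, and we return any one. We therefore assume $I\ge K^{61}$ in this section. Then
$$2r_0\le\xi h,\qquad N/K^{46}\le\bar t\le2N/K^{46},\qquad \xi/\gamma\le K^{-2}.\tag{1}$$

### 3.1 The single-item program

A *rule* $\pi$ samples one item until a bounded, possibly randomized, stopping time $\tau\ge0$, and then accepts or rejects it. Let $a_\pi(x)$ be its acceptance probability and $s_\pi(x)=\mathbb E_x\tau$ its expected sample size at mean $x$.

A *list* is a finite collection of pairs $(x_i,y_i)\in\mathcal J'\times\{0,1\}$ that has a *boundary* $q\in\mathcal J'$. This means that $x_i\ge q$ if $y_i=1$ and $x_i\le q$ if $y_i=0$. With $v_i=u(x_i)+\gamma y_i$ and $a_i=a_\pi(x_i)$, define
$$T(\pi)=\sum_i s_\pi(x_i),\qquad M(\pi)=\sum_i|y_i-a_i|,$$
$$F_z(\pi)=\sum_i(v_i-z)(y_i-a_i),\qquad F(\pi)=\max_{0\le z\le1}F_z(\pi)=\max\{F_0(\pi),F_1(\pi)\}.$$
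Thus $T$ counts samples and $M$ counts misclassified items. When $z$ separates the scores of the two labels, $F_z$ is a threshold loss of the kind used by Goldberger and Rudi (2026). Maximizing over $z$ also charges for accepting the wrong number of items.

Unless stated otherwise, the list is the true one, $(\theta_i,y_i)_{i\le I}$. We define $M(S)$ and $F(S)$ for a set by taking $a_i=\mathbf 1\{i\in S\}$.

**Lemma 1 (Resizing).**

(i) On every list, $M\le2F/\gamma$. In particular, $\xi M\le2K^{-2}F$.

(ii) Resize a set $S$ to a $k$-set $S'$ by only adding or only deleting arbitrary items. Then $\Lambda(S')\le F(S)$ and $M(S')\le2M(S)$.

Our substitute for the dynamic program is
$$V=\inf\{F(\pi):\ \tau\le\bar t,\ \ T(\pi)\le(1+K^{-2})N\}.\tag{2}$$

### 3.2 Local rules

To learn a solution of (2), we restrict attention to rules that are insensitive to small errors in the means. Let $Z_t$ be the sum of an item's first $t$ observations. For a center $c\in\mathcal J'$ and a radius $r\in[r_0,h]$, put
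$$\sigma=\min\{t\ge1:|Z_t-tc|>K^4\sqrt t\}\wedge t_r,\qquad \Delta(x)=\max\{|x-c|,r\}.$$
The first $\sigma$ observations form the item's *trace*. A rule is *$(c,r)$-local* if $\tau\le\sigma$.

A sequence of at most $N$ observations is *good for $x$* if $|Z_t-tx|\le K\sqrt t$ along the whole sequence. Under $P_x$, this fails with probability at most $\delta:=N^{-10}$ (Appendix A).

**Lemma 2 (Stability).** Suppose $|x-x'|\le4\eta\Delta(x)$.

(i) On a trace that is good for $x$ or for $x'$, the log-likelihood ratio between the two means is at most $C\xi$ in absolute value.

(ii) If $\pi$ is local and $f$ is one of $a_\pi$, $1-a_\pi$, $s_\pi/\bar t$, then $|f(x)-f(x')|\le C\xi f(x)+C\delta$.

Moreover, every list can be split into at most $K^9$ *cells* of consecutive entries. Within a cell, the labels agree, any two means satisfy $|x-x'|\le\eta\Delta(x)$, and the scores differ by at most $3\eta$.

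An *informed rule* also stops by time $\sigma$, but if it reaches $\sigma$, it is told which entry of the list it is sampling. We define $T$, $M$ and $F$ for it in the same way, with $a_i$ its acceptance probability for entry $i$. Any rule can be converted into an informed rule with the same $a_i$ and no more samples, by simulating the observations after $\sigma$. The next lemma removes the extra information.

**Lemma 3 (Localization).** Consider a list of length at most $N$ with boundary $q$. Suppose $|c-q|\le r/4$ and $r\le\xi h$. For every informed rule $\pi$ there is a local rule $\pi'$ with
$$T(\pi')=T(\pi),\qquad F(\pi')\le F(\pi)+C\xi M(\pi)+4U+1,$$
where
$$U=\min_{y\in\{0,1\}}\ \sum_{i:\ y_i=y,\ |x_i-c|\le2r}\mathbb P_{x_i}(\tau=t_r).$$

### 3.3 The pilot

We estimate means with a version of the standard accept–reject scheme (Bubeck et al. 2013, Chen et al. 2017b).

**Algorithm 1 (Zoom).** *Input:* items $P$, a rank $\ell$, an interval $\mathcal J'$, a starting radius $h$, a minimum radius $r_0$, an allowance $b\le N$, and parameters $\eta,K$. Write $n_r=\lceil(K/(\eta r))^2\rceil$. The algorithm is run only if $|P|n_h\le b$.

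1. Make all items active and set $r=h$.
2. Take $n_r$ new samples of each active item. Let $x_i$ be their average, projected onto $\mathcal J'$. Inactive items keep their last estimates.
3. Let $c$ be the $\ell$th largest of $(x_i)_{i\in P}$. Deactivate each item with $|x_i-c|>r$. Let $A$ be the set still active.
4. If $|A|n_{r/2}>b$ or $r/2<r_0$, return $(x_i)_{i\in P}$, $c$, $r$ and $A$. Otherwise halve $r$ and go to step 2.

**Lemma 4 (Accuracy of Zoom).** Let $\eta\le1/40$ and let $q$ be the $\ell$th largest mean in $P$. Suppose that each average is within $\eta$ times the current radius of its mean. Then, on return:

(i) $|c-q|\le\eta r$, the set $A$ is nonempty, and $|\theta_i-c|\le(1+\eta)r$ for $i\in A$.

(ii) For $i\notin A$, $|\theta_i-q|\ge(1-2\eta)r$, and $x_i-c$ has the sign of $\theta_i-q$.

(iii) For every $i\in P$, $|x_i-\theta_i|\le2\eta\max\{|\theta_i-q|,r\}$.

A *pilot based on a $k$-set $S$* works as follows. Put each item in $P$ independently with probability $\rho$, and let $\hat k=|P\cap S|$. Run Zoom on $P$ with $\ell=\max\{\hat k,1\}$ and $b=\xi N$. Form a list from the estimates, giving label $1$ to the largest $\hat k$. Let $\hat T,\hat M,\hat F$ be the values of $T,M,F$ on this list, divided by $\rho$.

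**Proposition 1 (Accuracy of the pilot).** Suppose $M(S)\le m$, where $m\ge K^{50}$. Fix a rule $\pi^\circ$ with $\tau\le\bar t$ and $T(\pi^\circ)\le2N$. With probability at least $1-N^{-5}$, the pilot can be run and returns $(c,r)$ such that:

(i) Every $(c,r)$-local rule satisfies
$$|\hat T-T|\le C\xi(T+N),\qquad |\hat M-M|+|\hat F-F|\le C\xi(M+m).$$

(ii) Some $(c,r)$-local rule $\pi'$ satisfies
$$\hat T(\pi')\le T(\pi^\circ)+C\xi N,\qquad \hat F(\pi')\le(1+CK^{-2})F(\pi^\circ)+C\xi m.$$

Part (i) says that the pilot evaluates all local rules at once. Part (ii) says that little is lost by searching only among them. The error is a small fraction of $m$ because the rank $\hat k$ is read from $S$. A better tentative selection therefore gives a better pilot.

### 3.4 Sequential algorithm

Each item has one stream of *main* observations, separate from all pilot observations. To *apply* a rule, we run it with fresh randomization on each item's main stream, starting from the first observation. Observations drawn earlier are reused at no cost.

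**Algorithm 2 (Pilot-learned stopping for top-$k$ selection, PLSk).** Let $S_0$ be any $k$-set. For $j=0,1,\dots$, set
$$m_j=I/2^j,\qquad N_j=(1+K^{-2})^{j+2}N,\qquad \lambda_j=m_j/(100N).$$

1. Run a new pilot based on $S_j$.
2. Let $B_j$ minimize $\hat F$ among local rules with $\hat T\le N_j$.
3. If $\hat F(B_j)\ge m_j/K^2$ or $m_j<2K^{50}$, apply $B_j$, resize the accepted set, and return it.
4. Otherwise, let $A_j$ minimize $\hat M+\lambda_j\hat T$ among local rules. Apply $A_j$ and resize the accepted set to obtain $S_{j+1}$.

A rule is applied to all items in parallel. Main observations are drawn in blocks that bring an item's count to the next value of the form $\lfloor(1+\varepsilon/4)^l\rfloor$. If a pilot cannot be run, or the total number of samples is about to exceed $(1+\varepsilon/2)N$, the algorithm returns any $k$-set.

**Remark 2 (Computation).** The minimizations need only be solved to within an additive $1$, by any fixed measurable procedure. Each is a single-item stopping problem with state $(t,Z_t)$. For Bernoulli samples it is a linear program. Use one variable for each state and each of the actions accept, reject and continue, and impose flow conservation. Multiplying a variable by $x^{Z_t}(1-x)^{t-Z_t}$ gives the probability of that state and action at mean $x$. There are $O(N^2)$ variables, so PLSk runs in polynomial time in this case.

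## 4 Theoretical guarantees

We first show that (2) describes the best achievable loss. We then specialize to the two objectives.

### 4.1 The optimal loss

**Theorem 1 (Lower bound for all policies).** In a scored problem with $I\ge K^{61}$, let $R$ be the expected loss of any policy with budget $N$, possibly depending on $\boldsymbol\theta$. Then
$$V\le(1+1/K)R+K^{47}.$$

This does not follow from the usual Lagrangian argument, which requires independent items. A policy that knows the unordered means can learn about one item by identifying others. The theorem shows that such deductions are worth very little.

**Theorem 2 (Loss of PLSk).** In a scored problem with $I\ge K^{61}$, PLSk uses at most $(1+\varepsilon/2)N$ samples in $O(\varepsilon^{-1}\log^2N)$ batches, and
$$\mathbb E\,\Lambda\le(1+C/K)V+K^{48}.$$

Combining the two theorems with the trivial case $I<K^{61}$ gives, in every scored problem,
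$$\mathbb E\,\Lambda(\mathrm{PLSk})\le(1+\varepsilon/4)R+K^{61}.\tag{3}$$

### 4.2 The number of mistakes

Taking $h=\gamma=1$ and $u=0$ in (3) gives our main result.

**Theorem 3 (Instance optimality).** Let $1\le k<I\le N$ and $\varepsilon\in(0,1)$. PLSk uses at most $(1+\varepsilon)N$ samples in $O(\varepsilon^{-1}\log^2N)$ batches. For every $\boldsymbol\theta\in\mathcal J^I$ and every policy $\psi$ with budget $N$,
$$\mathrm{ENM}(\mathrm{PLSk},\boldsymbol\theta)\le(1+\varepsilon)\,\mathrm{ENM}(\psi,\boldsymbol\theta)+\big\lceil C_1\varepsilon^{-1}\log N\big\rceil^{61}.$$

The bound is uniform in $\boldsymbol\theta$. It covers exact ties, gaps at many scales, and budgets too small to examine most items closely. Averaging it gives the same guarantee against the Bayes-optimal policy for all exchangeable priors simultaneously.

### 4.3 Expected opportunity cost

For EOC, the error terms should shrink with the size of the mistakes that remain plausible. Let $K_0=\lceil C_1\log N\rceil$ and $Q=12800K_0^3/\varepsilon^3$. Define the *resolution*
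$$r^*=\sup\big\{r\in(0,1]:\ |\{i:|\theta_i-\theta_{[k]}|\le2r\}|\ge Nr^2/Q\big\}.$$
It satisfies $1/N\le r^*\le\sqrt{QI/N}$.

*Screened PLSk* has a parameter $\gamma\in(0,1/2]$ and three steps.

1. Run Zoom on all items with $\ell=k$, interval $\mathcal J$, starting radius $1$, minimum radius $1/N$, allowance $\varepsilon N/K_0$, and parameters $\eta_0=\varepsilon/40$ and $K_0$.
2. Accept the inactive items with $x_i>c$ and reject the other inactive items.
3. Fill the remaining places by running PLSk on $A$, with
$$\mathcal J'=\mathcal J\cap[c-(1+\eta_0)r,\ c+(1+\eta_0)r],\qquad h=\min\{1,3r\},$$
$$u(x)=(1-\gamma)\,\frac{[x]-c+w/2}{w}.$$
Here $w=2(1-3\eta_0)r$, and $[x]$ is the projection of $x$ onto $[c-w/2,c+w/2]$.

If the first round of Zoom exceeds its allowance, keep all items and take $\mathcal J'=\mathcal J$, $h=w=1$, and $c$ the midpoint of $\mathcal J$. If the remaining places cannot be filled from $A$, return any $k$-set.

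**Theorem 4 (Opportunity cost).** Screened PLSk uses at most $(1+\varepsilon)N$ samples in $O(\varepsilon^{-1}\log^2N)$ batches. For every $\boldsymbol\theta\in\mathcal J^I$ and every policy $\psi$ with budget $N$, its EOC is at most
$$(1+\varepsilon)\,\mathrm{EOC}(\psi,\boldsymbol\theta)+7r^*\big(\gamma\,\mathrm{ENM}(\psi,\boldsymbol\theta)+K^{61}\big).$$

With $\gamma=k^{-1/62}/2$, the second term is at most $k^{61/62}\sqrt{I/N}\,\mathrm{poly}(\varepsilon^{-1}\log N)$. For comparison, the worst-case EOC for $k\le I/2$ has order $k\sqrt{I/N}$ (Zhou et al. 2014). Under regular priors, the second term can be absorbed entirely.

**Corollary 1 (Bayes optimality).** Let the means be i.i.d. with a density on $\mathcal J$ that is bounded above and away from zero. Let $\alpha I\le k\le(1-\alpha)I$ for some $\alpha>0$. There is a constant $C_2$, depending on the family, $\mathcal J$, $\alpha$ and the two density bounds, with the following property. If
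$$I\le N\le I^2\big/(C_2\varepsilon^{-1}\log N)^{310},$$
then screened PLSk, with suitable accuracy parameters, uses at most $(1+\varepsilon)N$ samples. Its Bayesian EOC is at most $1+\varepsilon$ times that of the Bayes-optimal policy with budget $N$. The parameters depend on the prior only through the two density bounds.

This range of budgets starts at one sample per item. It ends within a polylogarithmic factor of $I^2$, the order of budget needed to separate neighboring means.

## 5 Discussion

In a large selection problem, one stopping rule for a single item captures almost everything that adaptive sampling can achieve. That rule can be learned and executed without a prior, in few batches, and with almost no extra budget.

The guarantees have limits. We have not optimized the exponents, and PLSk as stated is a theoretical construction that we have not tested numerically. The results are informative only when $k$ and $I-k$ exceed a polylogarithmic quantity. Batch sizes are chosen adaptively, and all items share one sampling family. Finally, Theorem 4 charges a small amount for each of the competitor's mistakes, so it is weaker when most of those mistakes are near ties. We do not know whether that charge can be removed on every instance.

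## Appendix A. Proofs for §3

We first collect standard facts. By compactness, the natural parameter is Lipschitz on $\mathcal J$, and $\mathrm{KL}(P_x\|P_{x'})\le C(x-x')^2$. The log-likelihood ratio of $t$ observations between $x$ and $x'$ is therefore at most
$$C\big(|x-x'|\,|Z_t-tx|+t(x-x')^2\big)\tag{4}$$
in absolute value.

Also, $\log\mathbb E_xe^{s(Y-x)}\le Cs^2$ for an observation $Y$ and $|s|\le1/C$. Chernoff's bound with $s=\pm1/(C\sqrt t)$ gives $\mathbb P_x(|Z_t-tx|>K\sqrt t)\le Ce^{-K/C}$. So a sequence fails to be good with probability at most $\delta$ whenever $K\ge C_1\log N$.

Finally, let $X_i$ be independent with $|X_i|\le B$. Their total variance is at most $B\sum_i\mathbb E|X_i|$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\xi\sum_i\mathbb E|X_i|+CBs/\xi.\tag{5}$$

**Proof of Lemma 1.** For (i), take $z=u(q)+\gamma/2$. Then $v_i-z\ge\gamma/2$ when $y_i=1$, and $v_i-z\le-\gamma/2$ when $y_i=0$. Hence $F_z\ge\gamma M/2$. The second claim follows from (1).

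For (ii), if $|S|\le k$, then $\Lambda(S')\le F_0(S)$ because scores are nonnegative. If $|S|>k$, then $\Lambda(S')\le F_0(S)+|S|-k=F_1(S)$ because scores are at most one. Resizing changes $||S|-k|\le M(S)$ decisions. ∎

**Proof of Lemma 2.** On a trace that is good for $x$, we have $\sigma\le5K^8/\Delta(x)^2$. If $\Delta(x)=r$, this follows from $\sigma\le t_r$. Otherwise, at any $t>4K^8/\Delta(x)^2$ within the trace,
$$|Z_t-tc|\ge t\Delta(x)-K\sqrt t>K^4\sqrt t.$$
So (4) is at most $C(\eta K^5+\eta^2K^8)\le C\xi$. Since $|x-x'|\le8\eta\Delta(x')$, the same argument applies with $x$ and $x'$ exchanged. This proves (i).

Each $f$ in (ii) is the expectation of a $[0,1]$-valued function of the trace and the rule's randomization. By (i), $f(x')\le e^{C\xi}f(x)+\delta$ and $f(x)\le e^{C\xi}f(x')+\delta$. This proves (ii).

For the cells, cut $[c-r,c+r]$ into intervals of length $\eta r$. Cut the rest of $\mathcal J'$ at the points $c\pm r(1+\eta)^l$, and then split by label. This gives at most $C\eta^{-1}\log N\le K^9$ cells. The score bound follows from $\Delta\le h$ and the Lipschitz constant of $u$. ∎

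**Proof of Lemma 3.** The rule $\pi'$ follows $\pi$. If it reaches $\sigma$, it draws an entry $i'$ from the posterior given the trace, under the uniform prior on the list. It then decides as $\pi$ would on being told $i'$. Clearly $T(\pi')=T(\pi)$.

Let $n$ be the length of the list, and let the true entry $i$ be uniform. Put $i'=i$ if the rule stops before $\sigma$. Let $d\in\{0,1\}$ be the decision. Then $(i,d)$ has the law produced by $\pi'$, while $(i',d)$ has the law produced by $\pi$. Moreover, $i$ and $i'$ are exchangeable given the trace and the randomization of $\pi$.

With probability at least $1-2\delta$, the trace is good for both $x_i$ and $x_{i'}$. Suppose this holds and the rule reaches $\sigma$. There are two cases.

- If $|Z_\sigma-\sigma c|>K^4\sqrt\sigma$, then $x_i-c$ and $x_{i'}-c$ have the same sign. Both exceed $(K^4-K)/\sqrt\sigma\ge r/2$ in magnitude, so the labels agree. Since $|x_i-c|\le h$, we also get $|x_i-x_{i'}|\le2K/\sqrt\sigma\le4\xi h$.
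- Otherwise $\sigma=t_r$, and both means are within $(K^4+K)/\sqrt{t_r}\le2r$ of $c$. Again $|x_i-x_{i'}|\le4r\le4\xi h$.

The labels can differ only in the second case. By exchangeability, this event has probability at most $2U/n$.

For $z\in[0,1]$, consider the difference
$$(v_i-z)(y_i-d)-(v_{i'}-z)(y_{i'}-d).$$
It is always at most $2$. When the trace is good for both means and the labels agree, it is at most $12\xi|y_{i'}-d|$. Taking expectations and multiplying by $n$ gives
$$F_z(\pi')\le F_z(\pi)+12\xi M(\pi)+4U+4n\delta.\qquad∎$$

**Proof of Lemma 4.** We show by induction that $|c-q|\le\eta r$ in each round. An item deactivated in an earlier round, at radius $r'$, satisfies $|\theta_i-q|>(1-2\eta)r'$ and $|x_i-\theta_i|\le\eta r'$. Its estimate is thus on the same side of $q$ as its mean.

It follows that every item with $\theta_i\ge q$ has $x_i\ge q-\eta r$, and every item with $\theta_i\le q$ has $x_i\le q+\eta r$. This completes the induction.

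An item with mean $q$ has $|x_i-c|\le2\eta r$ in every round, so it stays active. The remaining claims follow from the two inequalities for deactivated items and the triangle inequality. ∎

**Proof of Proposition 1.** For fixed numbers $f_i$, inequality (5) with $s=K$ gives, with probability at least $1-2e^{-K}$,
$$\Big|\rho^{-1}\sum_{i\in P}f_i-\sum_if_i\Big|\le\xi\sum_i|f_i|+CK^{34}\max_i|f_i|.\tag{6}$$
We require (6) for the following choices of $f$:

- the indicator of each set of consecutive ranks;
- $f_i=\mathbf 1\{i\in S\}-y_i$;
- the summands of $T$, $M$, $F_0$ and $F_1$ for $\pi^\circ$.

In particular, $0<|P|\le2\rho I\le2\rho Nh^2$. The first round of Zoom then costs at most $4NK^{-12}\le\xi N$, so the pilot can be run. We also require all sample sequences used by Zoom to be good, so that Lemma 4 applies. A union bound gives the stated probability.

We compare the true list with three lists, each weighted by $1/\rho$:

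- $L_1$ consists of the true means and true labels in $P$.
- $L_2$ consists of the true means in $P$, with label $1$ on the top $\hat k$.
- $L_3$ is the estimated list.

*Part (i).* Split the true list into cells. By Lemma 2, each summand of $M$ or $F_z$ differs from that of a cell representative $b$ by at most $C\xi|y_b-a_b|+C\delta$. By (6), the weighted number of pilot items in a cell differs from the cell's size by at most $\xi$ times that size plus $CK^{34}$.

Hence passing to $L_1$ changes $M$ and $F$ by at most $C\xi M+CK^{43}$. In the same way, it changes $T$ by at most $C\xi T+CK^{43}\bar t$. By (1), these errors have the required size.

In both $L_1$ and $L_2$, the items with label $1$ form an upper set in the same order. So the number of differing labels is $\big||P\cap S|-|P\cap S^*|\big|$, which is at most $2\rho\xi m$ by (6). For any rule, passing to $L_2$ therefore changes $M$ and $F$ by at most $4\xi m$ and leaves $T$ unchanged.

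The maps $\theta\mapsto\theta\pm2\eta\max\{|\theta-q|,r\}$ are increasing. Thus Lemma 4(iii) remains true when the means and estimates are matched in sorted order. This matching preserves labels, and it moves each mean $\theta$ by at most $4\eta\Delta(\theta)$. Lemma 2(ii) now compares $L_2$ with $L_3$ and proves (i).

*Part (ii).* By (6) and the label comparison, $\pi^\circ$ has the following weighted values on $L_2$:
$$T\le T(\pi^\circ)+C\xi N\le3N,\qquad F\le F(\pi^\circ)+C\xi\big(M(\pi^\circ)+m\big).$$
Convert $\pi^\circ$ into an informed rule for $L_2$. To apply Lemma 3, we must check $r\le\xi h$ and bound $U$. We consider the two reasons for which Zoom can stop.

Suppose $r<2r_0$. Then $r\le\xi h$ by (1). By Markov's inequality, $U/\rho\le3N/t_r\le12K^{46}\le\xi m$.

Otherwise $|A|>\xi N/n_{r/2}\ge Nr^2/(8K^{21})$. Since $|A|\le2\rho Nh^2$, we get $r^2\le16K^{-9}h^2\le\xi^2h^2$. Let $t'=\lfloor\xi^2/r^2\rfloor\ge\xi^2/(2r^2)$. By Markov's inequality, some $i_0\in A$ satisfies
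$$\mathbb P_{\theta_{i_0}}(\tau_{\pi^\circ}>t')\le\frac{3\rho N}{|A|t'}\le48\xi.$$
The set $W=\{i\in P:|\theta_i-c|\le2r\}$ contains $i_0$. By Pinsker's inequality, the laws of the first $t'$ observations of any two items in $W$ are within $C\xi$ in total variation. Hence every $i\in W$ satisfies
$$\mathbb P_{\theta_i}(\tau_{\pi^\circ}>t')\le C\xi,\qquad |a_{\pi^\circ}(\theta_i)-a_{\pi^\circ}(\theta_{i_0})|\le C\xi.$$
Let $n'$ be the size of the smaller label class of $L_2$ within $W$. The first inequality gives $U\le C\xi n'$, because $t'<t_r$. The second shows that the error probabilities of two oppositely labeled items in $W$ sum to at least $1/2$. So $\pi^\circ$ misclassifies at least $n'/2$ pilot items in expectation. Thus $U/\rho$ is at most $C\xi$ times the weighted value of $M(\pi^\circ)$ on $L_2$.

In both cases, Lemmas 3 and 1(i) give a local rule that satisfies the two claimed bounds on $L_2$. The comparison of $L_2$ with $L_3$, together with Lemma 1(i), transfers them to $L_3$. ∎

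## Appendix B. Proofs for §4

### B.1 The lower bound

**Proof of Theorem 1.** Take $c=\theta_{[k]}$ and $r=r_0$, and split the true list into cells. For a cell $b$, let $y_b$ be its label and $v_b$ the score of one member. We use $j$ for entries of the list and $i$ for positions in the random order. Let $\Pi(i)$ be the entry at position $i$.

*Step 1: making the members of a cell indistinguishable.* We use the common-component splitting familiar from coupling arguments. Let $p_j(o)$ be the density of the trace $o$ for entry $j$. For $j\in b$, put
$$g_j(o)=\frac{\min_{j'\in b}p_{j'}(o)}{p_j(o)}.$$
By Lemma 2(i), $g_j(o)\ge1-C\xi$ whenever $o$ is good for $\theta_j$.

Generate $\Pi$ and all observation streams. Then, independently for each position $i$ with trace $o_i$, declare it *plain* with probability $g_{\Pi(i)}(o_i)$. Let $\omega_i$ record the cell of position $i$, whether it is plain, and its trace if it is plain.

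Given $\Pi$, the $\omega_i$ are independent, and the law of $\omega_i$ depends only on the cell of $\Pi(i)$. So given $\boldsymbol\omega=(\omega_i)_i$, the assignment $\Pi$ is uniform among those consistent with the cells.

*Step 2: an auxiliary game.* A player is told which positions are plain and is told the cells of the others. The player may uncover the trace of a plain position one observation at a time, and learns its cell when the trace ends. Finally the player chooses $d_i\in\{0,1\}$ for each position.

The player can simulate the given policy. On learning the cell of a position, the player assigns it a uniformly random unused entry of that cell. Any missing observations are then generated from their conditional law given that entry and $\omega_i$. By Step 1, this reproduces the joint law of $\boldsymbol\omega$ and the policy's actions. If a cell has no unused entry, which is impossible under the true law, the player stops and rejects everything.

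Fix $z\in[0,1]$ and $\lambda\ge0$. Let $t_i$ be the number of trace observations uncovered at position $i$, and let $b_i$ be its cell. Define
$$W_i=\mathbf 1\{i\text{ is plain}\}\big[(v_{b_i}-z)(y_{b_i}-d_i)+\lambda t_i\big],\qquad |W_i|\le B:=1+\lambda\bar t.$$

The policy selects exactly $k$ items, so $\sum_i(v_{\Pi(i)}-z)(y_{\Pi(i)}-d_i)$ is its loss. It misclassifies at most $2R/\gamma$ items in expectation. Conditional on $\Pi$, the streams and the policy's randomization, a position with a good trace fails to be plain with probability at most $C\xi$. Therefore
$$\mathbb E\sum_iW_i\le(1+CK^{-2})R+\lambda N+1.\tag{7}$$

*Step 3: comparison with independent positions.* Let $\mathbb Q$ be the law under which the cells are i.i.d. with probabilities $|b|/I$, and each $\omega_i$ has the same law given its cell as before. The true law of $\boldsymbol\omega$ is $\mathbb Q$ conditioned on each cell $b$ occurring exactly $|b|$ times. This is the most likely count vector, so it has $\mathbb Q$-probability at least $(I+1)^{-K^9}\ge e^{-K^{10}}$ (Cover and Thomas 2006, §11.1).

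Put $\beta=\xi/B$. For each state of a single position, define $\phi$ by backward induction as the largest conditional $\mathbb Q$-expectation of $e^{-\beta W}$ attainable by continuing with that position alone.

Under $\mathbb Q$, uncovering an observation does not increase that position's $\phi$ in conditional expectation, and it leaves the other positions unchanged. So the product of the $\phi$ values is a supermartingale. When the player stops, the positions are conditionally independent, and this product bounds the conditional expectation of $e^{-\beta\sum_iW_i}$. Hence
$$\mathbb E_{\mathbb Q}\,e^{-\beta\sum_iW_i}\le\big(\sup\mathbb E_{\mathbb Q}\,e^{-\beta W}\big)^I\le\exp\big(-\beta I\inf\mathbb E_{\mathbb Q}[W-\xi|W|]\big).$$
The supremum and infimum are over single-position strategies. The last step uses $e^{-x}\le1-x+x^2$ for $|x|\le1$. Changing measure and applying Jensen's inequality gives
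$$\mathbb E\sum_iW_i\ge I\inf\mathbb E_{\mathbb Q}[W-\xi|W|]-K^{13}B.\tag{8}$$

A single-position strategy defines an informed rule $\pi$ that treats every item as plain. For this rule,
$$I\,\mathbb E_{\mathbb Q}W=\sum_b\sum_{j\in b}\mathbb E_{\theta_j}\Big[g_j(o)\big((v_b-z)(y_j-d)+\lambda\tau\big)\Big].$$
Since $g_j\ge1-C\xi$ on good traces and $|v_b-v_j|\le3\eta$, we get
$$I\,\mathbb E_{\mathbb Q}[W-\xi|W|]\ge F_z(\pi)-C\xi M(\pi)+\lambda(1-C\xi)T(\pi)-B.$$
By (1), $(K^{13}+1)\bar t\le\xi N$. Combining the last display with (7) and (8), we find that for all $z$ and $\lambda$,
$$\inf_\pi\Big\{F_z(\pi)-C\xi M(\pi)+\lambda\big[(1-C\xi)T(\pi)-(1+\xi)N\big]\Big\}\le(1+CK^{-2})R+2K^{13}.$$

*Step 4: extracting one rule.* The vectors $(F_0,F_1,M,T)$ of informed rules form a bounded convex set, because rules can be mixed. The expression in braces is affine in this vector and affine in $(z,\lambda)$. Apply the minimax theorem (Sion 1958) on the compact closure of the set. It gives a point that satisfies the inequality for all $(z,\lambda)$ simultaneously.

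Letting $\lambda\to\infty$ bounds $T$ at this point. Taking $\lambda=0$ and using Lemma 1(i) bounds $F$. An informed rule $\pi$ sufficiently close to this point therefore has
$$T(\pi)\le(1+K^{-2})N,\qquad F(\pi)\le(1+CK^{-2})R+3K^{13}.$$
Now apply Lemma 3 with $U\le T(\pi)/\bar t\le2K^{46}$. The resulting rule is feasible in (2) and has $F\le(1+1/K)R+K^{47}$. ∎

### B.2 The loss of PLSk

**Proof of Theorem 2.** There are at most $\log_2N+1$ phases, so $N_j\le(1+1/K)N$ throughout. Every phase that is reached has $m_j\ge K^{50}$. Each phase uses $O(\log N)$ batches for its pilot and $O(\varepsilon^{-1}\log N)$ for applying a rule. The sample limit holds by construction. We analyze the algorithm without that limit and show that, with high probability, it is not reached.

*Step 1: reuse of observations.* The rules depend on the main streams, but only through a short description, so a union bound applies (as in Dwork et al. 2015). Generate the pilot sets and pilot observations for all phases in advance, and condition on them. The rules are then determined by the sequence of integers $\hat k$. There are at most $e^{K^2/2}$ such sequences.

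For each fixed sequence, the outcomes are independent across items. Apply (5) with $s=K^2$ and take a union bound. With probability at least $1-N^{-5}$, the following quantities satisfy (5) for the rules actually used:

- the number of items misclassified by each $A_j$;
- $F_0$ and $F_1$ of the set accepted by the final rule;
- the sum over items of the largest stopping time among the applied rules.

Here the expectations treat the rules as fixed. The deviations in the first two cases are at most $\xi M+CK^5$. In the third case, the deviation is at most $\xi$ times the mean plus $CK^5\bar t$, and $CK^5\bar t\le\xi N$.

*Step 2: the tentative sets improve.* We prove by induction that $M(S_j)\le m_j$. This is trivial for $j=0$.

Given the bound in phase $j$, condition on the past and apply Proposition 1 twice. The first application uses a feasible rule in (2) with $F\le V+1$. The second, for $j\ge1$, uses $B_{j-1}$. By part (i) in the previous phase, $T(B_{j-1})\le N_{j-1}+C\xi N$. Both rules supplied by part (ii) therefore have $\hat T\le N_j$. With the convention $F(B_{-1})=\infty$, we obtain
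$$\hat F(B_j)\le(1+CK^{-2})\min\{V,F(B_{j-1})\}+C\xi m_j.\tag{9}$$
Part (i) and Lemma 1(i) also give
$$F(B_j)\le(1+CK^{-2})\hat F(B_j)+C\xi m_j.\tag{10}$$

Suppose phase $j$ is not the last. Then $\hat F(B_j)<m_j/K^2$, so $F(B_j)\le2m_j/K^2$ and $\hat M(B_j)\le2m_j/K$. By the choice of $A_j$,
$$\hat M(A_j)+\lambda_j\hat T(A_j)\le2m_j/K+\lambda_jN_j+1\le m_j/50.$$
Hence $M(A_j)\le m_j/20$ and $T(A_j)\le3N$. By Step 1, $A_j$ misclassifies at most $m_j/4$ items. Lemma 1(ii) then gives $M(S_{j+1})\le m_{j+1}$.

All events used so far hold together with probability at least $1-N^{-3}$. We work on their intersection.

*Step 3: the final loss.* Let $J$ be the last phase and write $B=B_J$. The stopping condition implies $\xi m_J\le\hat F(B)/K+2K^{47}$. Substituting this into (9) and (10) gives
$$F(B)\le(1+C/K)V+CK^{47}.$$
By Step 1 and Lemma 1, the loss of the returned set satisfies a bound of the same form.

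*Step 4: earlier samples are not wasted.* Suppose $J\ge1$. Since $F(B_{J-1})\le2m_{J-1}/K^2$, inequalities (9) and (10) give $F(B)\le Cm_{J-1}/K^2$. Hence $M(B)\le Cm_{J-1}/K$.

Fix $j<J$. Let $H$ be the rule that runs $A_j$ and $B$ on the same observations, with independent randomization. It stops as soon as either one stops and adopts that rule's decision, using $A_j$ in a tie. Since $H$ stops no later than $A_j$, it is local for the pilot of phase $j$. Furthermore,
$$M(H)\le M(A_j)+M(B),\qquad T(H)=T(A_j)-w_j,$$
where $w_j=\sum_i\mathbb E_{\theta_i}(\tau_{A_j}-\tau_B)^+$.

The rule $A_j$ minimizes $\hat M+\lambda_j\hat T$ to within $1$. Proposition 1(i) holds for all local rules at once, so it applies to $H$ even though $H$ was chosen later. Comparing $A_j$ with $H$ gives
$$\lambda_jw_j\le M(B)+C\xi m_j.$$
Consequently,
$$\sum_{j<J}w_j\le CN\sum_{j<J}\Big(\frac{m_{J-1}}{Km_j}+\xi\Big)\le\frac{CN}{K}.$$

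For each item, the largest stopping time is at most $\tau_B+\sum_{j<J}(\tau_{A_j}-\tau_B)^+$. Also $T(B)\le(1+C/K)N$. By Step 1, the rules request at most $(1+C/K)N$ main observations. This also holds when $J=0$.

Drawing in blocks multiplies this count by at most $1+\varepsilon/4$. The pilots use at most $(\log_2N+1)^2\xi N\le N/K$ samples. The total is below $(1+\varepsilon/2)N$, so the limit is not reached. The exceptional event contributes at most $IN^{-3}\le1$ to the expected loss. ∎

### B.3 Expected opportunity cost

**Proof of Theorem 4.** Screening has at most $\log_2N+1\le K_0/2$ rounds, so it uses at most $\varepsilon N/2$ samples. Together with Theorem 2, this gives the sample and batch bounds. Write $q=\theta_{[k]}$.

Suppose first that screening is run. The hypothesis of Lemma 4 fails with probability at most $N^{-3}$, which contributes at most $1/N\le r^*$ to the EOC. Condition on an outcome where it holds. All accepted and rejected items are then classified correctly.

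The last round was within the allowance, so $|A|\le Nr^2\le Nh^2$. Also $1/w\le3/h$. Hence the active items form a scored problem. If all of them must be selected, there is nothing to prove.

On return, $|A|n_{r/2}>\varepsilon N/K_0$. This holds even if the minimum radius caused the stop, since then $n_{r/2}>N$. Thus $|A|\ge Nr^2/Q$. Every active mean is within $2r$ of $q$, so $r\le r^*$ and $w\le2r^*$.

We next turn $\psi$ into a competitor for the scored problem. Insert simulated copies of the inactive items at random positions, and run $\psi$. Then restrict its output $S$ to $A$ and resize.

Extend the scores to all items using the same $u$. By Lemma 4, inactive means are at least $w/2$ from $c$. So an inactive item has $v_i=y_i\in\{0,1\}$, and its contribution to $F_z(S)=\Lambda(S)$ is nonnegative for every $z\in[0,1]$. By Lemma 1(ii), the competitor's loss is at most $\Lambda(S)$. Its expected loss therefore satisfies
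$$R\le\frac{1-\gamma}{w}\,\mathrm{EOC}(\psi,\boldsymbol\theta)+\gamma\,\mathrm{ENM}(\psi,\boldsymbol\theta).\tag{11}$$

Conversely, an active item has $|\theta_i-q|\le(1+2\eta_0)r$. If $[\theta_i]\ne\theta_i$, then $|[\theta_i]-q|\ge(1-4\eta_0)r$. Also $[q]=q$. The set $S'$ returned by screened PLSk thus satisfies
$$\mathrm{OC}(S')\le\Big(1+\frac\varepsilon4\Big)\sum_{i\in S'\triangle S^*}\big|[\theta_i]-q\big|\le\Big(1+\frac\varepsilon4\Big)\frac{w}{1-\gamma}\,\Lambda(S').\tag{12}$$

If screening is not run, then $I\ge N/Q$, so $r^*=1=w$. In that case (11) and (12) hold directly. In either case, combining (3), (11) and (12) with $w\le2r^*$ and $\gamma\le1/2$ proves the theorem. ∎

**Proof of Corollary 1.** In this proof, constants may also depend on $C_1$, $\alpha$ and the density bounds. Let $x=c_0I/N$, where $c_0>0$ is a small constant. The hypothesis makes $Ix$ larger than any required multiple of $\log N$.

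Apply Chernoff bounds on a partition of $\mathcal J$ into intervals of length between $x/6$ and $x/3$. With probability at least $1-N^{-5}$, every subinterval of length $s\ge x$ contains between $Is/C$ and $CIs$ means, where $C$ does not depend on $c_0$.

Fix such a $\boldsymbol\theta$ and write $q=\theta_{[k]}$. At least $\alpha I$ means lie weakly on each side of $q$. So for small $c_0$, we have $[q-2x,q+2x]\subseteq\mathcal J$.

We first bound the EOC of any policy $\psi$ with budget $N$ from below, by Assouad's method. Choose $n\ge Ix/C$ means from each of $[q+x,q+2x]$ and $[q-2x,q-x]$, and pair them. Condition on the positions of all other items and on the two positions occupied by each pair. The orientations of the pairs are then independent and uniform.

Reversing one pair changes the law of the history by a KL divergence of at most $Cx^2$ times the expected number of samples from that pair. By Pinsker's and Jensen's inequalities, the total variation distance, averaged over pairs and orientations, is at most
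$$\sqrt{Cx^2N/n}\le\sqrt{Cc_0}\le1/2$$
for small $c_0$. So at least $n/4$ pairs contain a misclassified item in expectation. Each such pair contributes at least $x$ to the opportunity cost. Therefore
$$\mathrm{EOC}(\psi,\boldsymbol\theta)\ge Ix^2/C.\tag{13}$$

Now fix $c_0$. The interval counts give $r^*\le CQx$ and $|S\setminus S^*|\le CIx+\mathrm{OC}(S)/x$. By (13), the second bound implies $\mathrm{ENM}(\psi,\boldsymbol\theta)\le C\,\mathrm{EOC}(\psi,\boldsymbol\theta)/x$. The error term in Theorem 4 is thus at most
$$C\Big(Q\gamma+\frac{QK^{61}}{Ix}\Big)\mathrm{EOC}(\psi,\boldsymbol\theta).$$

Take $\gamma=\varepsilon/Q$. Then $K\le(C\varepsilon^{-1}\log N)^5$, so $QK^{61}/\varepsilon\le(C\varepsilon^{-1}\log N)^{309}\le Ix$ when $C_2$ is large. Hence screened PLSk has EOC at most $(1+C\varepsilon)\,\mathrm{EOC}(\psi,\boldsymbol\theta)$.

Finally, take $\psi$ to be the Bayes-optimal policy and average over $\boldsymbol\theta$. The exceptional values of $\boldsymbol\theta$ contribute at most $N^{-4}$. By (13), this is at most $\varepsilon$ times the Bayes risk. Replacing $\varepsilon$ by a small constant multiple of it completes the proof. ∎
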